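# The Optimal Failure Exponent for Pass@$k$ Thought Pruning: A Sharp Threshold under Log-Concave Latent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought pruning keeps $k$ of $N$ partial solutions and succeeds if one of them ends in a correct answer. Recent work models the outcomes with a latent Gaussian vector and selects greedily, with a $1-1/e$ guarantee on a surrogate of pass@$k$. Such a guarantee never certifies a success probability above 64%, even when the best subset almost never fails. For arbitrary outcome distributions this limit is unavoidable unless P = NP. In this paper, we show that it disappears for every log-concave latent model, and we determine what replaces it. If the best $k$ rollouts fail with probability $\delta$, a polynomial-time rule finds $k$ rollouts that fail with probability at most $\delta^{\psi}+\varepsilon$, where $\psi=0.3203\ldots$ solves $\psi e^{1-\psi}=1-1/e$. Achieving any larger exponent is NP-hard. We also obtain the exact exponent when the rule may keep $\beta k$ rollouts, for every fixed $\beta>0$. The main ingredient is a sharp, dimension-free bound on the Laplace transform of the number of convex constraints that a log-concave vector violates. For Gaussian latents with arbitrary mean and covariance, the same rule fails with probability at most $\sqrt\delta+O(k^{-1/10})$.

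## 1 Introduction

A reasoning model can be made more reliable by sampling many solutions, or *rollouts*. Completing all of them is expensive, so one generates short prefixes and continues only a few. Rollouts with similar prefixes tend to fail together, which means that the kept rollouts have to be chosen jointly.

Salmani, Javanmard, Gupta and Razaviyayn [1] formulate this choice as maximizing pass@$k$, the probability that some kept rollout is correct. Their method, PKTP, fits a latent Gaussian model and replaces pass@$k$ by a closed-form surrogate. They prove that the surrogate is submodular, so greedy selection attains a $1-1/e$ fraction of its optimum.

This leaves open how reliable efficient pruning can be. The surrogate is not a bound on the true objective. Moreover, even for the true objective, a factor of $1-1/e$ says little about a good pool. In the experiments of [1], keeping 16 rollouts at random already succeeds more than 67% of the time on all eight models. For such pools the informative quantity is the failure probability. Suppose some $k$ rollouts fail with probability $\delta$. Can we efficiently find $k$ rollouts whose failure probability tends to zero with $\delta$, and at what rate?

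Submodularity cannot answer this question. For a general outcome distribution, it is NP-hard to push the failure probability below $1/e-\varepsilon$ even when $\delta=0$ [4]. A positive answer must use the geometry of the latent model. We show that log-concavity suffices, and we identify the best possible rate.

**Contributions.** First, we prove a sharp inequality showing that a set of individually unlikely rollouts that rarely fails must usually contain many correct ones (Theorem 1). Second, we derive a selection rule with failure exponent $0.3203\ldots$ and prove that this exponent is optimal, together with the full trade-off between exponent and budget (Theorems 2 and 3). Third, we show that the same rule has exponent at least $1/2$ for all Gaussian latents, including the model of [1] (Theorem 4).

## 2 Problem Formulation and Related Work

**Setup.** Given the observed prefixes, the remaining uncertainty is a latent vector $X\in\mathbb R^d$ with law $\nu$. Rollout $i\in[N]$ fails exactly when $X$ lies in a set $K_i$. We call the model *log-concave* if $\nu$ is log-concave and every $K_i$ is convex. No assumption is made on the dimension or on the strength of the correlations.

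In [1], $X=(\mathbf f,\mathbf m)$ is standard Gaussian and $K_i$ is the halfspace $\{q_i+h_i^\top\mathbf f+\mathbf m_i<0\}$. Log-concave models also allow logistic noise, and Laplace or uniform latent factors. They further allow a prefix to succeed along any of several routes, each with its own linear score. In that case $K_i$ is a polyhedron.

**Objective.** For $S\subseteq[N]$, write
$$K_S=\bigcap_{i\in S}K_i,\qquad L(S)=\nu(K_S),\qquad L_k^*=\min_{|S|\le k}L(S).$$
The pass@$k$ of $S$ is $1-L(S)$. We seek the largest $c$ for which an efficient rule guarantees roughly $L(S)\le (L_k^*)^c$, and we call $c$ the *failure exponent*. Our rule accesses the model only through independent samples of the outcome vector $(\mathbf 1\{X\notin K_i\})_{i\in[N]}$.

**Related work.** Greedy selection achieves $1-1/e$ for the exact pass probability [2, 3]. This ratio is optimal for general coverage problems and for channel coding [4, 6], and it can be improved for certain geometric set systems [7]. A ratio bounded away from one does not force the failure probability to vanish with $L_k^*$. Gaussian correlation inequalities [9, 10, 11] give lower bounds on failure probabilities, but they need a Gaussian measure and a symmetry or centering condition. Appendix C describes the origins of the tools we use.

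## 3 Method

The rule optimizes a distribution over rollouts and then samples from it. Drawing $\beta k$ times from the uniform distribution on an optimal set misses about an $e^{-\beta}$ fraction of that set. Section 3.1 bounds the resulting loss, and Section 3.2 turns the bound into an algorithm.

For $\beta>0$, let $\psi(\beta)$ be the unique solution in $(0,1)$ of
$$\psi\,e^{1-\psi}=1-e^{-\beta}. \tag{1}$$
In particular, $\psi(1)=0.3203\ldots$

### 3.1 The number of correct rollouts

Let $W_T$ be the number of correct rollouts in $T$, so that $L(T)=\Pr[W_T=0]$. When $L(R)>0$, let $\nu_R$ be $\nu$ conditioned on $K_R$. Let $p(i\mid R)=\nu_R(K_i^c)$ be the probability that $i$ succeeds given that all of $R$ fails.

> **Theorem 1 (Success count).** Consider a log-concave model, a set $T$ with $L(T)>0$, and $0<\eta\le 1/50$. Suppose that $p(i\mid R)<\eta$ for all $i\in T$ and $R\subseteq T$. Then, for every $\beta>0$,
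> $$\mathbb E\,e^{-\beta W_T}\;\le\;L(T)^{\psi(\beta)/(1+4\eta)}. \tag{2}$$
> Conversely, for all $\beta,\eta,\varepsilon>0$ there is such a model, with halfspaces $K_i$ and $L(T)<1$, in which $\mathbb E\,e^{-\beta W_T}\ge L(T)^{\psi(\beta)+\varepsilon}$.

The bound is proved in Appendix B.1 and its sharpness in Appendix B.3. By Markov's inequality, the single number $\Pr[W_T=0]$ controls the whole lower tail:
$$\Pr\bigl[W_T\le x\log(1/L(T))\bigr]\le L(T)^{\psi(\beta)/(1+4\eta)-\beta x}.$$
Some rarity assumption is necessary. Two almost complementary halfspaces give $W_T=1$ with probability close to one, while $L(T)$ is close to zero.

### 3.2 Subset selection

The rule first takes rollouts greedily, which makes the remaining successes rare. It then spends the rest of the budget through a convex program. For a budget $m\le N$, it has four steps.

1. Draw $(N+4)m^2$ outcome vectors. Let $\widehat L$ and $\widehat{\mathbb E}$ denote the empirical failure probability and the empirical average.
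2. Run greedy selection on $\widehat L$ to obtain $S_1\subset\dots\subset S_m$.
3. For each $t\le m$, minimize
$$\Psi_t(w)=\widehat{\mathbb E}\Bigl[\mathbf 1\{X\in K_{S_t}\}\Bigl(\sum_{i}w_i\mathbf 1\{X\in K_i\}\Bigr)^{m-t}\Bigr]$$
over probability vectors $w$ on $[N]$, to accuracy $1/m$. This is the expected value of $\widehat L$ after adding $m-t$ independent draws from $w$ to $S_t$. Fix the draws one at a time without increasing the conditional expectation.
4. Among the $m$ resulting sets, return the one with the smallest $\widehat L$. Call it $\widehat S$.

Each $\Psi_t$ is an explicit convex function with partial derivatives bounded by $m$, so the rule runs in time polynomial in $N$.

> **Theorem 2 (Selection guarantee).** In every log-concave model, the following holds with probability at least $0.99$. For all $k\ge1$, $\varepsilon\in(0,1/10]$ and $\delta\in[L_k^*,1]$ with $m\delta\ge100/\varepsilon^2$,
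> $$L(\widehat S)\le(1+\varepsilon)\,\delta^{(1-\varepsilon)\psi(m/k)}.$$

Appendix B.2 gives the proof. The exponent is the best possible at every budget.

> **Theorem 3 (Hardness).** Fix a rational $\beta>0$ and $\varepsilon>0$. For every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish log-concave models with
> $$L_k^*\le\delta\qquad\text{from those with}\qquad L^*_{\lfloor\beta k\rfloor}\ge\delta^{\psi(\beta)+\varepsilon}.$$
> This holds when $k$ exceeds any given constant, the $K_i$ are explicit polyhedra, and $\nu$ has an explicit density that can be sampled in polynomial time.

The proof, in Appendix B.3, places a maximum coverage instance on the measure that is extremal for Theorem 1. At equal budgets, the two theorems give a threshold with no restriction on $k$.

**Corollary 1 (Threshold for pass@$k$).** *Let $c=\psi(1)=0.3203\ldots$ For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, in every log-concave model, at most $k$ rollouts with*
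$$\mathrm{pass@}k\;\ge\;1-(L_k^*)^{c}-\varepsilon .$$
*The same statement for any $c>\psi(1)$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

See Appendix B.4. Equation (1) also gives the value of extra compute. Since $1-\psi(\beta)\sim\sqrt2\,e^{-\beta/2}$ as $\beta\to\infty$, an efficient rule reaches exponent $1-\varepsilon$ with $(2+o(1))\,k\log(1/\varepsilon)$ rollouts, and in the worst case not with fewer.

### 3.3 Relation to PKTP

The hard instances of Theorem 3 are not Gaussian. For Gaussian latents the same rule does better.

> **Theorem 4 (Gaussian latents).** Let $\nu$ be any Gaussian measure, let the $K_i$ be convex, and run the rule with $m=k$. With probability at least $0.99$,
> $$L(\widehat S)\le\sqrt{L_k^*}+Ck^{-1/10},$$
> where $C$ is a universal constant. For this class of models, any exponent above $1-1/e$ is NP-hard to achieve.

The proof is given in Appendix B.5. The guarantee applies to the true pass@$k$ in the model of [1], for arbitrary qualities $q_i$ and representations $h_i$. For large $k$, it improves on the factor $1-1/e$ whenever the optimal pass@$k$ exceeds $0.67$. An optimum of 96%, for example, yields $80\%-o(1)$ instead of 61%. Plain greedy selection is the candidate $t=m$ in step 4, so the rule also keeps the usual $1-1/e$ guarantee up to sampling error.

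## 4 Conclusion

In log-concave latent models, efficient pruning attains a fixed power of the optimal failure probability, and the best power at relative budget $\beta$ is exactly $\psi(\beta)$. The results are asymptotic, and their constants are not informative at the budgets $k\le16$ tested in [1].

Two questions remain open. Theorem 2 needs $\delta$ to be large compared with $1/m$, and we do not know the threshold for much smaller $\delta$. For Gaussian latents with convex failure regions, we only locate the threshold in $[1/2,\,1-1/e]$. Both hardness results use polyhedra, so the best exponent for halfspaces may be larger.

## A Derivations

Throughout the appendix, $x_+=\max(x,0)$. For $\alpha\in[0,1)$, let $a=a(\alpha)\in(0,1]$ solve
$$(1-a)e^a=\alpha. \tag{3}$$
The left side has derivative $-ae^a$, so the solution is unique. If $\alpha=1-e^{-\beta}$, then $\psi(\beta)=1-a$.

### A.1 The generating function

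Assume $L(T)>0$. For $\alpha\in(0,1)$, let $\omega(R)=\alpha^{|R|}(1-\alpha)^{|T|-|R|}$ for $R\subseteq T$. A set $R\sim\omega$ misses all correct rollouts with probability $(1-\alpha)^{W_T}$, so
$$Z(\alpha):=\mathbb E(1-\alpha)^{W_T}=\sum_{R\subseteq T}\omega(R)L(R).$$
Put $F(R)=-\log L(R)$ and $G(\alpha)=-\log Z(\alpha)$. Define the distribution $\pi(R)=\omega(R)L(R)/Z(\alpha)$. Jensen's inequality gives
$$\mathbb E_\pi F(R)\le\log\mathbb E_\pi[1/L(R)]=G(\alpha). \tag{4}$$

Fix $i\in T$ and $R'\subseteq T\setminus\{i\}$, and write $p=p(i\mid R')$. Let $\omega'(R')=\alpha^{|R'|}(1-\alpha)^{|T|-1-|R'|}$. The $\pi$-probabilities of $R'$ and $R'\cup\{i\}$ equal $\omega'(R')L(R')/Z$ times $1-\alpha$ and $\alpha(1-p)$, respectively. Hence
$$\alpha':=\Pr_\pi\bigl[i\in R\bigm| R\setminus\{i\}=R'\bigr]=\frac{\alpha(1-p)}{1-\alpha p}. \tag{5}$$
Differentiating $Z$ gives $Z'(\alpha)=-\sum_i\sum_{R'}\omega'(R')L(R')\,p(i\mid R')$. Therefore
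$$G'(\alpha)=\sum_{i\in T}\mathbb E_\pi\Bigl[\frac{p(i\mid R\setminus\{i\})}{1-\alpha\,p(i\mid R\setminus\{i\})}\Bigr]. \tag{6}$$

### A.2 Two properties of the selection rule

By Hoeffding's inequality and a union bound, $|\widehat L(S)-L(S)|\le1/m$ for all $S\subseteq[N]$, except with probability $2^{N+1}e^{-2(N+4)}<0.01$. We work on this event.

The empirical greedy gains are nonincreasing and sum to at most one. After $t$ steps, every candidate therefore has empirical gain at most $1/t$. It follows that
$$\nu(K_{S_t}\setminus K_i)\le 1/t+2/m\le 3/t\qquad\text{for all }i. \tag{7}$$

Next, let $1\le|T|\le k$ and let $w$ be uniform on $T$. Then $L(\widehat S)\le\Psi_t(w)+2/m$. Since $\Psi_t(w)$ is an average of values of $\widehat L$, it is within $1/m$ of $\mathbb E[\mathbf 1_{K_{S_t}}(1-W_T/|T|)^{m-t}]$. Thus
$$L(\widehat S)\le\mathbb E\bigl[\mathbf 1_{K_{S_t}}\,e^{-(m-t)W_T/k}\bigr]+3/m. \tag{8}$$
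This also holds for $T=\varnothing$, because $\widehat L(\widehat S)\le\widehat L(S_t)$.

## B Proofs

We use the following standard facts [12, 13]. A log-concave probability measure has finite moments and a log-concave density on the affine hull of its support. Its affine images and its normalized restrictions to convex sets are log-concave. For convex $A,B$ and $s\in[0,1]$, it satisfies $\nu((1-s)A+sB)\ge\nu(A)^{1-s}\nu(B)^s$.

### B.1 Proof of the bound in Theorem 1

We derive a differential inequality for $G$. The first lemma reduces to Grünbaum's inequality when $\alpha=0$.

**Lemma 1.** *Let $U$ be a real random variable with a log-concave density. If $\mathbb E[U-\alpha U_+]\ge0$, then $\Pr[U>0]\ge e^{-a}$.*

*Proof.* The hypothesis implies $\Pr[U>0]>0$. Write $\Pr[U>0]=e^{-t}$, and assume $t>0$, since otherwise there is nothing to prove.

The function $\log\Pr[U>x]$ is concave, so it is at most $-t-cx$ for some $c\ge0$. Letting $x\to-\infty$ shows that $c>0$. Hence $cU$ is stochastically dominated by $E-t$, where $E$ is a standard exponential variable. The function $x-\alpha x_+$ is increasing and positively homogeneous, so
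$$0\le\mathbb E\bigl[(E-t)-\alpha(E-t)_+\bigr]=1-t-\alpha e^{-t}.$$
Thus $(1-t)e^t\ge\alpha$, and (3) gives $t\le a$. ∎

Let $K=\{u_1\le0,\dots,u_r\le0\}$ be a polyhedron. We take the $u_j$ to be nonconstant affine functions, none a positive multiple of another. For $\theta\in(0,\infty)^r$, define
$$Y_\theta=\max\{0,\;1+\theta_1u_1,\;\dots,\;1+\theta_ru_r\}.$$
Then $K=\{Y_\theta\le1\}$. The next bound does not depend on the number of facets.

**Lemma 2.** *Let $\rho$ have a log-concave density, and let $p=\rho(K^c)$. For every $\zeta>0$ there is a $\theta$ with*
$$\mathbb E_\rho\bigl[Y_\theta\,(1-\alpha\mathbf 1_{K^c})\bigr]\le ae^ap+\zeta .$$

*Proof.* Let $J(\theta)=\mathbb E_\rho[Y_\theta-\alpha(Y_\theta-1)_+]$. The left side of the claim equals $J(\theta)-\alpha p$, and $e^a-\alpha=ae^a$ by (3). So it suffices to show that $\inf J\le e^ap$.

If $\rho(u_j>0)=0$, letting $\theta_j\to\infty$ removes the $j$th term from $J$ by dominated convergence. We may therefore assume that $\rho(u_j>0)>0$ for all $j$. Since $J(\theta)\ge(1-\alpha)\max_j\theta_j\mathbb E(u_j)_+$, the function $J(\theta)-\kappa\sum_j\log\theta_j$ attains its minimum on $(0,\infty)^r$ for every $\kappa>0$. Fix a minimizer $\theta$.

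Let $C_j$ be the convex set on which $Y_\theta=1+\theta_ju_j$. Ties in the maximum and the hyperplanes $\{u_j=0\}$ have measure zero, so we may differentiate under the expectation. Stationarity gives
$$\theta_j\,\mathbb E_\rho\bigl[(u_j-\alpha(u_j)_+)\mathbf 1_{C_j}\bigr]=\kappa>0 .$$
In particular $\rho(C_j)>0$. Applying Lemma 1 to $u_j$ conditioned on $C_j$ yields $\rho(C_j)\le e^a\rho(C_j\cap\{u_j>0\})$.

On $C_j$, the integrand of $J$ is $1+\theta_j(u_j-\alpha(u_j)_+)$. Outside $\bigcup_jC_j$ it is zero. The sets $C_j\cap\{u_j>0\}$ lie in $K^c$ and are disjoint up to null sets, so
$$J(\theta)=\sum_j\rho(C_j)+r\kappa\le e^ap+r\kappa .$$
Letting $\kappa\to0$ completes the proof. ∎

**Reduction to polyhedra.** By restricting to the affine hull of the support, we may assume that $\nu$ has a density. The case of a point mass is trivial. Boundaries of convex sets are then null, so we may take the $K_i$ to be closed. Each is a decreasing limit of polyhedra. Along this limit all the numbers $L(R)$ converge, so the strict hypothesis eventually holds and (2) passes to the limit. We may thus assume $K_i=\{u_{ij}\le0\text{ for all }j\}$, in the form used above.

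**A supporting hyperplane.** The function $g(b)=\nu\{u_{ij}\le b_{ij}\text{ for all }i\in T\text{ and all }j\}$ is continuous, nondecreasing and log-concave. It satisfies $g(0)=L(T)>0$. Hence there are numbers $\lambda_{ij}\ge0$ with
$$g(b)\le L(T)\exp\Bigl(\sum_{i,j}\lambda_{ij}b_{ij}\Bigr)\qquad\text{for all }b. \tag{9}$$

Fix $\alpha\in(0,1)$ and a small $\zeta>0$. For each $i\in T$ and $R'\subseteq T\setminus\{i\}$, apply Lemma 2 to $K_i$ and $\rho=\nu_{R'}$. Given $R\subseteq T$, let $(\theta_{ij})_j$ and $Y_i$ be the scales and the function obtained for $R'=R\setminus\{i\}$. Put $\ell_i=\sum_j\lambda_{ij}/\theta_{ij}\ge0$. Both $Y_i$ and $\ell_i$ depend on $R$ only through $R\setminus\{i\}$.

For $y_i\ge0$, the event $Y_i\le y_i$ says that $u_{ij}\le(y_i-1)/\theta_{ij}$ for all $j$. So (9) gives
$$\nu\{Y_i\le y_i\text{ for all }i\}\le L(T)\exp\Bigl(\sum_i\ell_i(y_i-1)\Bigr). \tag{10}$$

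**Random thresholds.** Let $s=(1+4\eta)a$. For fixed $R$, take independent exponential variables $E_i$ with rates $\ell_i+s$. Set $y_i=E_i$ for $i\notin R$, and $y_i=\min(E_i,1)$ for $i\in R$. We average (10) over these thresholds.

By Jensen's inequality, the left side becomes
$$L(R)\,\mathbb E_{\nu_R}\exp\Bigl(-\sum_i(\ell_i+s)Y_i\Bigr)\ge L(R)\exp\Bigl(-\sum_i(\ell_i+s)\,\mathbb E_{\nu_R}Y_i\Bigr).$$
On the right side,
$$\mathbb E\,e^{\ell_iy_i}=1+\ell_i\int_0^\infty e^{\ell_iy}\Pr[y_i>y]\,dy=1+\ell_i\,\frac{1-e^{-s}\mathbf 1\{i\in R\}}{s}.$$
Taking logarithms and using $\log(1+x)\le x$, we obtain
$$F(T)-F(R)\le\sum_{i\in T}\Bigl\{\ell_i\Bigl(\frac{1-e^{-s}\mathbf 1\{i\in R\}}{s}-1\Bigr)+(\ell_i+s)\,\mathbb E_{\nu_R}Y_i\Bigr\}. \tag{11}$$

**Averaging over $R$.** We have no bound on the multipliers $\ell_i$, but $s$ was chosen so that they drop out on average. Draw $R\sim\pi$ and condition on $R\setminus\{i\}=R'$. Write $p=p(i\mid R')$ and $\tilde p=p/(1-\alpha p)\le1.03\,\eta$.

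With $\alpha'$ as in (5), the $i$th term of (11) has conditional mean
$$\ell_i\Bigl(\frac{1-\alpha'e^{-s}}{s}-1+\bar y\Bigr)+s\bar y, \tag{12}$$
where, by (5) and Lemma 2,
$$\bar y=(1-\alpha')\,\mathbb E_{\nu_{R'}}Y_i+\alpha'\,\mathbb E_{\nu_{R'}}[Y_i\mid K_i]=\frac{\mathbb E_{\nu_{R'}}[Y_i(1-\alpha\mathbf 1_{K_i^c})]}{1-\alpha p}\le ae^a\tilde p+2\zeta .$$

We claim that the coefficient of $\ell_i$ in (12) is negative. Multiplied by $s$, it equals
$$-h(s)+(\alpha-\alpha')e^{-s}+s\bar y,\qquad h(x)=x-1+\alpha e^{-x}.$$
We bound the three terms in turn.

- The function $h$ is convex, and (3) gives $h(a)=0$ and $h'(a)=a$. Hence $h(s)\ge4\eta a^2$.
- We have $\alpha-\alpha'=\alpha(1-\alpha)\tilde p$ and $1-\alpha=\int_0^axe^x\,dx\le a^2e^a/2$. Hence $(\alpha-\alpha')e^{-s}\le a^2\tilde p/2$.
- Since $a\le1$ and $\eta\le1/50$, we have $s\bar y\le1.08\,e\,a^2\tilde p+3\zeta$.

The total is at most $(-4+3.6)\eta a^2+3\zeta$, which is negative for small $\zeta$. This proves the claim, so (12) is at most $s\bar y$.

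Now average (11), apply (4) and (6), and let $\zeta\to0$. The result is
$$F(T)-G(\alpha)\le(1+4\eta)\,a^2e^a\,G'(\alpha). \tag{13}$$

**Integration.** Regard $D=F(T)-G(\alpha)$ as a function of $a\in(0,1]$, and put $c=1/(1+4\eta)$. Since $d\alpha/da=-ae^a$, inequality (13) reads $D'(a)\ge cD(a)/a$. Thus $D(a)a^{-c}$ is nondecreasing.

At $a=1$ we have $\alpha=0$ and $D=F(T)$. Therefore $D(a)\le a^cF(T)$, and
$$G(\alpha)\ge(1-a^c)F(T)\ge c\,(1-a)F(T).$$
For $\alpha=1-e^{-\beta}$, this is (2). ∎

### B.2 Proof of Theorem 2

Let $\beta=m/k$ and $t=\lfloor\varepsilon m/2\rfloor\ge\varepsilon m/3$. By (7), adding one rollout to any superset of $S_t$ lowers $L$ by at most
$$\xi:=3/t\le9/(\varepsilon m)\le0.09\,\varepsilon\delta .$$
Note also that $3/m\le\varepsilon\delta$. If $L(S_t)\le\delta$, then (8) with $T=\varnothing$ proves the claim.

Otherwise, add the members of an optimal $k$-set to $S_t$ one at a time, and stop when $L$ first becomes at most $\delta$. The added set $T$ satisfies $|T|\le k$ and $\delta-\xi\le L(S_t\cup T)\le\delta$. For $i\in T$ and $R\subseteq T$,
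$$p(i\mid S_t\cup R)\le\frac{\xi}{\delta-\xi}<\frac{\varepsilon}{10}.$$
So Theorem 1 applies to the log-concave measure $\nu_{S_t}$ with $\eta=\varepsilon/10$.

Put $c=\psi(\beta)(1-\varepsilon/2)/(1+0.4\varepsilon)$, so that $(1-\varepsilon)\psi(\beta)\le c<1$. Since $(m-t)/k\ge(1-\varepsilon/2)\beta$, Jensen's inequality gives
$$\mathbb E\bigl[\mathbf 1_{K_{S_t}}e^{-(m-t)W_T/k}\bigr]\le L(S_t)\bigl(\mathbb E_{\nu_{S_t}}e^{-\beta W_T}\bigr)^{1-\varepsilon/2}\le L(S_t)\Bigl(\frac{\delta}{L(S_t)}\Bigr)^{c}\le\delta^c .$$
By (8), $L(\widehat S)\le\delta^c+\varepsilon\delta\le(1+\varepsilon)\delta^{(1-\varepsilon)\psi(\beta)}$. ∎

### B.3 Proof of Theorem 3 and sharpness of Theorem 1

**The extremal measure.** For integers $n\ge\mu\ge1$, put $\lambda=\mu/n$ and $H(x)=\sum_{u=1}^n(x_u)_+$. Let $\nu$ be the probability measure on $\mathbb R^n$ with density proportional to
$$\mathbf 1\{H(x)\le\mu\}\prod_{u=1}^n\lambda e^{\lambda x_u}. \tag{14}$$
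It is log-concave and invariant under permutations of the coordinates. Let $f(j)=\nu\{x_1,\dots,x_j\le1\}$.

To sample from $\nu$, draw independent coordinates with density $\lambda e^{\lambda x-(1+\lambda)x_+}/(1+\lambda)$. Accept with probability $e^{(1+\lambda)(H-\mu)}\mathbf 1\{H\le\mu\}$. The event $H=0$ shows that the acceptance probability is at least $e^{-3\mu}$, which is a constant for fixed $\mu$.

**Lemma 3.** *Fix $\alpha\in(0,1)$ and $\xi>0$. For all sufficiently large $\mu$, and then all sufficiently large $n$,*
$$f(n)\le e^{-(1-\xi)\mu},\qquad f(\lceil\alpha n\rceil)\ge e^{-(1-a(\alpha)+\xi)\mu}.$$

*Proof.* Let $V(j)$ be the integral of (14) over $\{x_1,\dots,x_j\le1\}$, so that $f(j)=V(j)/V(0)$. Dropping the indicator gives $V(n)\le e^{\mu}$. Bounding the indicator by $e^{(1+\lambda)(\mu-H)}$ gives
$$V(0)\le e^{(1+\lambda)\mu}(1+\lambda)^n\le e^{(2+\lambda)\mu}.$$
Since $a(0)=1$, both claims follow once we show that, for every $\alpha\in[0,1)$,
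$$\liminf_{\mu\to\infty}\,\liminf_{n\to\infty}\,\frac1\mu\log V(\lceil\alpha n\rceil)\ge1+a(\alpha). \tag{15}$$

Fix $s>a$ and $j=\lceil\alpha n\rceil$. Let $Q$ be the product measure whose coordinates have density proportional to $\lambda e^{\lambda x-(\lambda+s)x_+}$, with the first $j$ coordinates restricted to $x\le1$. The normalizing constant is $z_0=1+\lambda/s$ for a free coordinate and $z_1=1+\lambda(1-e^{-s})/s$ for a restricted one. Then
$$V(j)=z_0^{n-j}z_1^{j}\;\mathbb E_Q\bigl[e^{(\lambda+s)H}\mathbf 1\{H\le\mu\}\bigr].$$
As $n\to\infty$, we have $z_0^{n-j}z_1^j\to\exp\bigl(\mu(1-\alpha e^{-s})/s\bigr)$ and $\mathbb E_QH\to\mu\,v(s)$, where
$$v(s)=\int_0^\infty ye^{-sy}\bigl(1-\alpha\mathbf 1\{y>1\}\bigr)dy=\frac{1-\alpha e^{-s}(1+s)}{s^2}.$$
The function $v$ is strictly decreasing, and (3) gives $v(a)=1$. Thus $v(s)<1$.

Moreover, $\operatorname{Var}_QH\le2\mu/s^3$. By Chebyshev's inequality, $(2v(s)-1)\mu\le H\le\mu$ with $Q$-probability at least $1/2$, for large $\mu$ and then large $n$. The left side of (15) is therefore at least
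$$\frac{1-\alpha e^{-s}}{s}+s\,(2v(s)-1).$$
This tends to $1+a$ as $s\downarrow a$. ∎

Given $\beta$ and $\varepsilon$, choose $\xi>0$ so small that $\alpha:=1-e^{-\beta}+\xi<1$ and
$$1-a(\alpha)+\xi<(1-\xi)(\psi(\beta)+\varepsilon). \tag{16}$$
This is possible because $a(\cdot)$ is continuous.

**Hardness.** We use the following gap for maximum coverage, due to Feige [4] for $\beta=1$ and given for general budgets in [5]. For fixed $\beta,\xi>0$, given sets $A_1,\dots,A_N\subseteq[n]$ and an integer $k$, it is NP-hard to distinguish two cases:

- some $k$ of the sets cover $[n]$;
- every $\lfloor\beta k\rfloor$ of the sets cover at most $(1-e^{-\beta}+\xi)n$ elements.

Instances with bounded $k$ are solvable by enumeration, so $k$ may be assumed large. Duplicating elements makes $n$ large.

Given a small $\delta$, let $\mu=\lceil\log(1/\delta)/(1-\xi)\rceil$. Take $\nu$ from (14) and $K_i=\{x:x_u\le1\text{ for all }u\in A_i\}$. Then $L(S)=f(|\bigcup_{i\in S}A_i|)$.

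In the first case, Lemma 3 gives $L_k^*=f(n)\le\delta$. In the second case, Lemma 3 and the strict inequality (16) give
$$L^*_{\lfloor\beta k\rfloor}\ge f(\lceil\alpha n\rceil)\ge\delta^{\psi(\beta)+\varepsilon}$$
for all sufficiently small $\delta$. ∎

**Sharpness.** Take $T=[n]$ and $K_u=\{x_u\le1\}$. Since $W_T\le H\le\mu$, symmetry gives $\nu(K_u^c)\le\mu/n$. The negative orthant has mass one under (14), so $L(T)\ge1/V(0)\ge e^{-3\mu}$. Hence $p(u\mid R)\le\mu e^{3\mu}/n<\eta$ for large $n$.

Let $B$ be binomial with parameters $n$ and $1-e^{-\beta}$. By Appendix A.1, Lemma 3 and (16), for large $\mu$ and then large $n$,
$$\mathbb E\,e^{-\beta W_T}=\mathbb Ef(B)\ge\tfrac12f(\lceil\alpha n\rceil)\ge f(n)^{\psi(\beta)+\varepsilon}.\qquad∎$$

### B.4 Proof of Corollary 1

Write $\psi=\psi(1)$. Choose $\delta_0\in(0,1)$ with $\delta_0^\psi\le\varepsilon/2$. Choose $\varepsilon'\le1/10$ so that $(1+\varepsilon')x^{(1-\varepsilon')\psi}\le x^\psi+\varepsilon/2$ on $[0,1]$.

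If $k\ge100/(\varepsilon'^2\delta_0)$, apply Theorem 2 with $m=k$ and $\delta=\max(L_k^*,\delta_0)$. This gives $L(\widehat S)\le(L_k^*)^\psi+\varepsilon$. For smaller $k$, estimate $L(S)$ to within $\varepsilon/2$ for each of the polynomially many $k$-sets, and return the best one.

Conversely, suppose the guarantee holds for some $c>\psi$. Use the reduction above with $\beta=1$ and exponent $(c+\psi)/2$, and take $\delta$ so small that $2\delta^c<\delta^{(c+\psi)/2}$. Run the algorithm with additive error $\delta^c$. If a cover of size $k$ exists, the output has $L(S)\le2\delta^c<f(\lceil\alpha n\rceil)$, so it covers more than $\alpha n$ elements. Counting the covered elements therefore decides the gap problem. ∎

### B.5 Proof of Theorem 4

After an affine change of variables, we may assume that $\nu$ is the standard Gaussian measure $\gamma$. We split an optimal set into two halves whose failure regions have almost the same barycenter, and then apply a correlation inequality.

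We use Courtade's tilted form [11] of the Gaussian correlation inequality. If $g_1,g_2$ are $\gamma$-integrable log-concave functions with $\int xg_1\,d\gamma=\int xg_2\,d\gamma=0$, then
$$\int g_1g_2\,e^{\langle z,x\rangle}d\gamma\ge\int g_1\,d\gamma\int g_2\,d\gamma\qquad\text{for all }z\in\mathbb R^d. \tag{17}$$

**Lemma 4.** *Let $K,K'$ be convex sets of positive measure, with Gaussian barycenters $b,b'$. Then*
$$\gamma(K\cap K')\ge\gamma(K)\bigl(\gamma(K')-4\|b-b'\|\bigr).$$

*Proof.* Put $\Delta=\|b-b'\|$ and $\kappa=2\Delta/\gamma(K')$. The claim is trivial if $\kappa>1/2$, so assume $\kappa\le1/2$. Let $Y$ have law $\gamma$ conditioned on $K'$, and define $M(\theta)=\mathbb E\,e^{\langle\theta,Y-b\rangle}$.

The variable $U=\langle\theta,Y-b'\rangle$ has mean zero. Every unit projection of $Y$ has density at most $1/(\sqrt{2\pi}\,\gamma(K'))$. A variable with density at most $A$ has mean absolute value at least $1/(4A)$. Therefore $\mathbb E|U|\ge0.6\,\|\theta\|\,\gamma(K')$.

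The weight $\chi=1+\kappa(\operatorname{sgn}U-\mathbb E\operatorname{sgn}U)$ lies in $[0,1+2\kappa]$ and has mean one. By Jensen's inequality,
$$(1+2\kappa)\,\mathbb E\,e^U\ge\mathbb E[\chi e^U]\ge e^{\mathbb E[\chi U]}=e^{\kappa\mathbb E|U|}\ge e^{1.2\Delta\|\theta\|}.$$
It follows that $M(\theta)\ge e^{0.2\Delta\|\theta\|}/(1+2\kappa)$. So $M$ has a minimizer $\theta$, which is $\theta=0$ when $\Delta=0$, and $M(\theta)\ge1-2\kappa$.

Set $g_1(x)=\mathbf 1_K(x+b)e^{-\langle b,x\rangle}$ and $g_2(x)=\mathbf 1_{K'}(x+b)e^{\langle\theta-b,x\rangle}$. The first is centered by the definition of $b$, and the second because $\nabla M(\theta)=0$. Applying (17) with $z=b-\theta$ and substituting $y=x+b$ gives
$$e^{\|b\|^2/2}\gamma(K\cap K')\ge e^{\|b\|^2}\gamma(K)\gamma(K')M(\theta).$$
Together with $M(\theta)\ge1-2\kappa$, this proves the lemma. ∎

**A balanced split.** We may assume $k\ge21$. Let $t=\lfloor k/4\rfloor$ and $\xi=3/t\le21/k$, and let $T$ be an optimal $k$-set. Since $3/4>\log2$, inequality (8) gives
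$$L(\widehat S)\le\bar L+3/k,\qquad\bar L=\mathbb E\bigl[\mathbf 1_{K_{S_t}}2^{-W_T}\bigr].$$

Let $R$ be a uniformly random subset of $T$, and put
$$\mathbf V(R)=\int_{K_{S_t\cup R}}(1,x)\,d\gamma(x)\in\mathbb R^{1+d}.$$
The first coordinate of $\mathbb E\mathbf V$ is $\bar L$. Switching the membership of $i$ in $R$ changes $\mathbf V$ by the integral over $B_i=K_{S_t\cup(R\setminus\{i\})}\setminus K_i$. By Hölder's inequality, this change has squared norm at most $\gamma(B_i)^2+\sqrt3\,\gamma(B_i)^{3/2}\le3\gamma(B_i)^{3/2}$.

By (7), $\gamma(B_i)\le\xi$. Also $\sum_i\mathbb E\gamma(B_i)\le\mathbb E[W_T2^{1-W_T}]\le1$. The Efron–Stein inequality, applied to each coordinate, gives
$$\mathbb E\|\mathbf V(R)-\mathbb E\mathbf V\|^2\le\tfrac14\sum_{i\in T}3\,\mathbb E\gamma(B_i)^{3/2}\le\tfrac34\sqrt\xi .$$
The set $T\setminus R$ has the same law as $R$. Hence, for some $R$, both $\mathbf V(R)$ and $\mathbf V(T\setminus R)$ lie within $r=2\xi^{1/4}$ of $\mathbb E\mathbf V$. Write these two vectors as $(L_1,v_1)$ and $(L_2,v_2)$, ordered so that $L_1\le L_2$.

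**Combining the halves.** Suppose first that $L_1\ge r^{2/5}$. The Cauchy–Schwarz inequality gives $\|v_2\|\le\sqrt{L_2}$, so
$$L_1\Bigl\|\frac{v_1}{L_1}-\frac{v_2}{L_2}\Bigr\|\le\|v_1-v_2\|+\frac{\|v_2\|\,(L_2-L_1)}{L_2}\le\frac{4r}{\sqrt{L_2}}\le4r^{4/5}.$$
Lemma 4 now gives $L_k^*\ge L(S_t\cup T)\ge L_1^2-16r^{4/5}$. Hence $L_1\le\sqrt{L_k^*}+4r^{2/5}$, and this bound is immediate when $L_1<r^{2/5}$. In both cases,
$$L(\widehat S)\le L_1+r+3/k\le\sqrt{L_k^*}+O(k^{-1/10}).$$

**Hardness.** Repeat the reduction of Appendix B.3 with $\beta=1$, $\nu=\gamma$ and $K_i=\{x_u\le\tau\text{ for all }u\in A_i\}$. Choose a rational $\tau$ so that $\delta=\Phi(\tau)^n$ is close to a prescribed constant, where $\Phi$ is the Gaussian distribution function. A set covering a fraction $x$ of $[n]$ then fails with probability exactly $\delta^x$. So it is NP-hard to distinguish $L_k^*=\delta$ from $L_k^*\ge\delta^{1-1/e+\varepsilon}$. ∎

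## C Extended related work

**Rounding by sampling.** Independent sampling from a fractional solution is a standard way to obtain $1-1/e$ for coverage problems [6]. The idea of optimizing the expected outcome of the rounding as a convex program is due to Dughmi, Roughgarden and Yan [8]. Our rule combines that idea with greedy selection. The contribution here is its analysis in terms of the failure exponent, and the matching lower bound.

**Convex majorants.** Scaled hinge functions are a standard relaxation of chance constraints [15], and separate scales for separate constraints appear in [16]. For one variable with a log-concave tail, the hinge bound is known to lose at most a factor $e$ (see [17]). This is the case $r=1$, $\alpha=0$ of Lemma 2. The proof of Lemma 1 adapts the usual exponential comparison for the log-concave form of Grünbaum's inequality [14].

**Correlation inequalities.** Royen [9] proved the Gaussian correlation inequality for symmetric convex sets. Nakamura and Tsuji [10] extended it to convex sets with a common barycenter, which is the case $b=b'$ of Lemma 4. These results and Courtade's inequality (17) are relevant only to Theorem 4. Theorems 1–3 do not use them.
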